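\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\kap}[1]{\kappa_{\rm #1}}
\newcommand{\ADS}{{\sf ADSWITCH}}

\title{A Short Multiplier-Free Complexity Proof for \ADS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the $\mathcal{O}(1/\sqrt{k})$ convergence rate of
\ADS, the first-order method of Gratton and Toint for equality-constrained
optimization. An explicit function of the AdaGrad accumulator is added to the
classical exact penalty function. The sum never increases, and its initial
value bounds everything that the rate depends on. No Lagrange multipliers are
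involved. The argument also shows that the original boundedness assumptions on
the Jacobian and on the gradient of the objective can both be dropped.
\end{abstract}

\section{Introduction}

The \ADS\ algorithm of Gratton and Toint \cite{GT} minimizes a smooth function
$f$ subject to nonlinear constraints $c(x)=0$ without computing any value of
$f$. Each iteration is either an AdaGrad-norm step \cite{DHS,WWB} along the
projected gradient or a step towards feasibility. The main result about this
method \cite[Theorem~3.10]{GT} states that, for uniformly full-rank Jacobians,
the norms of the projected gradient and of the constraints are
$\mathcal{O}(1/\sqrt{k})$ on average over the first $k$ iterations. This note
is concerned with the proof of that theorem.

The analysis in \cite{GT} consists of nine lemmas built around the function
\begin{equation}\label{psi}
\psi(x)=f(x)+\widehat\lambda(x)^Tc(x)+\bar\rho\,\|c(x)\|,
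\end{equation}
where $\widehat\lambda(x)$ is the least-squares multiplier. It needs an a
priori bound on the constraint violation, Lipschitz constants for
$\widehat\lambda$ and for the gradient of the Lagrangian, and an estimate of
the change of multiplier for each type of step. Since $\psi$ may increase, it
ends with an implicit inequality for the AdaGrad accumulator, which must then
be solved. Bellavia, Gratton, Morini and Toint \cite{BGMT} extend the method to
inequality constraints, again using \eqref{psi} and bounded gradients and
Jacobians. These are the two deterministic analyses with which we compare; a
method for stochastic objectives is studied in \cite{GTsto}.

Our ingredients are known. Deleting the multiplier from \eqref{psi} leaves the
classical exact penalty function \cite{HM}, whose $\ell_1$ version is used for
objective-function-free SQP in \cite{BCRZ}. Closest to our use of it is
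O'Neill's analysis \cite{ON} of a stochastic SQP method with AdaGrad-norm
stepsizes. There, as here, the penalty appears only in the proof, and a bound
on the gradient determines a weight for which the gain in feasibility pays for
the effect of the normal step on $f$. Our two scalar estimates for the
tangential step are the one-step forms of the usual AdaGrad summation bounds
(see \cite{WWB} and \cite[Lemma~3.5]{GT}), and our final use of the switching
test follows \cite{GT}.

With these ingredients, we obtain the following.
\begin{enumerate}
\item We exhibit a multiplier-free Lyapunov function that is monotone along
  the iterations of \ADS. The complexity theorem then follows from two one-step
  inequalities, with explicit constants and without any of the auxiliary
  estimates listed above.
\item The proof uses no upper bound on the Jacobian, and a short induction
  removes the bound on the gradient as well. The case of unbounded gradients
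  is listed as open in \cite[Section~5]{GT}.
\end{enumerate}

Section~\ref{sec:algo} recalls the algorithm and Section~\ref{sec:comp} gives
the complete proof. Unbounded gradients are treated in Section~\ref{sec:unb},
and Section~\ref{sec:concl} concludes. An appendix compares our constants with
those of \cite{GT}.

\medskip\noindent
{\bf Notation:} Vector norms are Euclidean and matrix norms are spectral. We
write $\sigma_{\min}(M)$ for the least singular value of $M$, and $\log$ for
the natural logarithm.

\section{The adaptive switching algorithm}\label{sec:algo}

Let $f:\R^n\to\R$ and $c:\R^n\to\R^m$, with $m\le n$, and consider
\[
\min_{x\in\R^n} f(x)\quad\text{subject to}\quad c(x)=0.
\]
Let $g(x)$ be the gradient of $f$ and $J(x)\in\R^{m\times n}$ the Jacobian of
$c$. At an iterate $x_k$ we write $g_k$, $c_k$ and $J_k$ for $g(x_k)$, $c(x_k)$
and $J(x_k)$, and $g_{T,k}$ for the orthogonal projection of $g_k$ onto the
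nullspace of $J_k$. Thus
\begin{equation}\label{proj}
J_kg_{T,k}=0,\qquad g_k^Tg_{T,k}=\|g_{T,k}\|^2,\qquad \|g_{T,k}\|\le\|g_k\|.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm 2.1: \ADS\ \cite{GT}}

\medskip
Choose $x_0\in\R^n$, $\theta>1$ and $\beta,\eta,\varsigma\in(0,1]$, and let
$\Gamma_0=0$. For $k=0,1,\ldots$, do the following.
\begin{description}
\item[Stepsize.] Let
  $\alpha_k=\eta/\sqrt{\Gamma_k+\|g_{T,k}\|^2+\varsigma}$.
\item[Tangential iteration.] If
  \begin{equation}\label{switch}
  \|c_k\|\le\beta\alpha_k\|g_{T,k}\|,
  \end{equation}
  let $x_{k+1}=x_k-\alpha_kg_{T,k}$ and $\Gamma_{k+1}=\Gamma_k+\|g_{T,k}\|^2$.
\item[Normal iteration.] If \eqref{switch} fails, let $x_{k+1}=x_k+s_{N,k}$ and
  $\Gamma_{k+1}=\Gamma_k$, where $s_{N,k}\in{\rm range}(J_k^T)$ satisfies
  \begin{equation}\label{normal}
  \|s_{N,k}\|\le\theta\|c_k\|
  \quad\text{and}\quad
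  \tfrac12\|c_{k+1}\|^2\le\tfrac12\|c_k\|^2-\kap{nrm}\|J_k^Tc_k\|^2
  \end{equation}
  with a constant $\kap{nrm}>0$ that does not depend on $k$.
\end{description}
\end{minipage}}
\end{center}

As in \cite{GT}, the conditions \eqref{normal} are part of the definition of
the method, and the results apply to every sequence of iterates that obeys
these rules. Ways of computing $s_{N,k}$ are described in
\cite[Section~2]{GT}.

\section{Complexity analysis}\label{sec:comp}

\subsection{Assumptions and Lyapunov function}

We keep the labels that the assumptions have in \cite{GT}.
\begin{description}
\item[A0:] $f$ and $c$ are of class $C^1$ on $\R^n$.
\item[A1:] $f\ge\flow$ on $\R^n$.
\item[A2:] $\|g\|\le\kappa_g$ on $\R^n$.
\item[A4:] $\sigma_{\min}(J)\ge\sigma_0>0$ on $\R^n$.
\item[A5:] $g$ is $L_g$-Lipschitz on $\R^n$, where $L_g>0$.
\item[A6:] $J$ is $L_J$-Lipschitz on $\R^n$.
\end{description}
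We do not need assumption A3 of \cite{GT}, which is $\|J\|\le\kappa_J$ on
$\R^n$, nor the normalizations $\kappa_g\ge\eta\beta$ and $\sigma_0\le1$ made
there.

Define the positive constants
\begin{equation}\label{consts}
\mu=\kap{nrm}\sigma_0^2,\qquad
\rho=\frac{\theta\kappa_g+\eta}{\mu},\qquad
a=\eta\,(L_g+\rho L_J),
\end{equation}
and let
\[
\phi_k=f(x_k)-\flow+\rho\|c_k\|\ge0,\qquad w_k=\sqrt{\Gamma_k+\varsigma}.
\]
Our Lyapunov function is
\begin{equation}\label{V}
V_k=\frac{\phi_k}{\eta}+w_k-a\log\frac{w_k}{a}.
\end{equation}
Since $\log t\le t/2$ for all $t>0$, it satisfies
\begin{equation}\label{Vlow}
V_k\ge\frac{\phi_k}{\eta}+\frac{w_k}{2}.
\end{equation}
We check that neither type of step increases it.

\subsection{Normal steps}

\begin{lemma}\label{lem:N}
Under A0--A2 and A4--A6, $V_{k+1}\le V_k-\|c_k\|$ at every normal iteration.
\end{lemma}

\begin{proof}
By \eqref{normal} and A4, $\|c_{k+1}\|^2\le(1-2\mu)\|c_k\|^2$. As
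\eqref{switch} fails, $c_k\ne0$. Hence $\mu\le\frac12$ and
$\|c_{k+1}\|\le(1-\mu)\|c_k\|$. The mean value theorem, A2 and \eqref{normal}
give $f(x_{k+1})-f(x_k)\le\theta\kappa_g\|c_k\|$. Therefore
\[
\phi_{k+1}-\phi_k\le(\theta\kappa_g-\rho\mu)\|c_k\|=-\eta\|c_k\|,
\]
while $w_{k+1}=w_k$.
\end{proof}

\subsection{Tangential steps}

\begin{lemma}\label{lem:T}
Under A0--A2 and A4--A6, $V_{k+1}\le V_k$ at every tangential iteration.
\end{lemma}

\begin{proof}
First-order Taylor expansions, with \eqref{proj}, A5 and A6, give
\[
f(x_{k+1})\le f(x_k)-\alpha_k\|g_{T,k}\|^2+\frac{L_g}{2}\alpha_k^2\|g_{T,k}\|^2,
\qquad
\|c_{k+1}\|\le\|c_k\|+\frac{L_J}{2}\alpha_k^2\|g_{T,k}\|^2.
\]
Here $\alpha_k=\eta/w_{k+1}$ and $\|g_{T,k}\|^2=w_{k+1}^2-w_k^2$, so that
\[
\frac{\phi_{k+1}-\phi_k}{\eta}
\le-\left(w_{k+1}-\frac{w_k^2}{w_{k+1}}\right)
   +\frac a2\left(1-\frac{w_k^2}{w_{k+1}^2}\right)
\le-(w_{k+1}-w_k)+a\log\frac{w_{k+1}}{w_k},
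\]
where the last step uses $w_k\le w_{k+1}$ and $1-t\le-\log t$. By \eqref{V},
this is the claim.
\end{proof}

\subsection{Combined complexity}

\begin{theorem}\label{thm}
Under A0--A2 and A4--A6, the iterates of \ADS\ satisfy, for every $k\ge0$,
\begin{equation}\label{rate}
\frac{1}{k+1}\sum_{j=0}^k\Big(\|g_{T,j}\|+\|c_j\|\Big)
\le\frac{\kappa_1}{\sqrt{k+1}}+\frac{\kappa_2}{k+1},
\end{equation}
where
\begin{equation}\label{kappas}
\kappa_1=2V_0\left(1+\frac{\beta\eta}{\sqrt\varsigma}\right),\qquad
\kappa_2=V_0\left(1+\frac{2V_0+\kappa_g}{\beta\eta}\right)
\end{equation}
and
\begin{equation}\label{V0}
V_0=\frac{f(x_0)-\flow+\rho\|c_0\|}{\eta}+\sqrt\varsigma
    +a\log\frac{a}{\sqrt\varsigma}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal T$ and $\mathcal N$ be the sets of tangential and normal
iterations in $\{0,\ldots,k\}$. By \eqref{Vlow} and the two lemmas,
\begin{equation}\label{budget}
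\frac{w_{k+1}}{2}+\sum_{j\in\mathcal N}\|c_j\|
\le V_{k+1}+\sum_{j\in\mathcal N}\|c_j\|\le V_0.
\end{equation}
For $j\in\mathcal T$, \eqref{switch} gives
$\|c_j\|\le(\beta\eta/\sqrt\varsigma)\|g_{T,j}\|$. Since
$\sum_{j\in\mathcal T}\|g_{T,j}\|^2\le w_{k+1}^2\le4V_0^2$, the
Cauchy--Schwarz inequality yields
\[
\sum_{j\in\mathcal T}\Big(\|g_{T,j}\|+\|c_j\|\Big)\le\kappa_1\sqrt{k+1}.
\]
For $j\in\mathcal N$, the failure of \eqref{switch} gives
$\|g_{T,j}\|\le\|c_j\|/(\beta\alpha_j)$, and
$\eta/\alpha_j\le w_j+\|g_{T,j}\|\le2V_0+\kappa_g$. Hence, by \eqref{budget},
\[
\sum_{j\in\mathcal N}\Big(\|g_{T,j}\|+\|c_j\|\Big)\le\kappa_2.
\]
Add the last two inequalities and divide by $k+1$.
\end{proof}

This is the bound of \cite[Theorem~3.10]{GT}, with $2V_0$ and $V_0$ in the
places of the constants called $\kappa_T$ and $\kappa_N$ there (see the
appendix). Note that $V_0$ is affine in the gap $f(x_0)-\flow$, whereas
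$\kappa_T$ grows exponentially with it.

\section{Unbounded gradients}\label{sec:unb}

The proof of the theorem is now complete. As a supplement, we show that the
monotonicity of $V_k$ provides the only gradient bounds that were used. If A2
is not assumed, we may regard $\kappa_g>0$ as a free parameter in
\eqref{consts}. By \eqref{V0}, $V_0=\mathcal O(\kappa_g\log\kappa_g)$ as
$\kappa_g\to\infty$, so every large enough $\kappa_g$ satisfies
\begin{equation}\label{large}
4\eta L_gV_0\le\kappa_g^2.
\end{equation}

\begin{corollary}\label{cor}
Assume only A0, A1 and A4--A6, and let $\kappa_g>0$ satisfy \eqref{large}. Then
\eqref{rate}--\eqref{V0} hold for every $k\ge0$.
\end{corollary}

\begin{proof}
In Section~\ref{sec:comp}, the bound $\|g\|\le\kappa_g$ was used only on the
segments $[x_k,x_{k+1}]$ of normal iterations. We show that it holds on such a
segment whenever $V_k\le V_0$. The proofs of the two lemmas then give
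$V_k\le V_0$ for all $k$ by induction, and the proof of Theorem~\ref{thm}
applies unchanged.

So let iteration $k$ be normal, with $V_k\le V_0$. By \eqref{Vlow} and
\eqref{large}, $\phi_k\le\kappa_g^2/(4L_g)$. From A1 and A5 we have
$\flow\le f(x_k-g_k/L_g)\le f(x_k)-\|g_k\|^2/(2L_g)$, whence
\[
\|g_k\|^2\le2L_g\phi_k\le\frac{\kappa_g^2}{2}.
\]
The inequality $\mu\le\frac12$ was obtained in Lemma~\ref{lem:N} without A2. It
gives $\rho\ge2\theta\kappa_g$, and so
\[
\|s_{N,k}\|\le\theta\|c_k\|\le\frac{\theta\phi_k}{\rho}\le\frac{\kappa_g}{8L_g}.
\]
By A5, $\|g\|\le\kappa_g/\sqrt2+\kappa_g/8<\kappa_g$ on $[x_k,x_{k+1}]$.
\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

The complexity bound for \ADS\ follows from the monotonicity of the single
quantity \eqref{V}. The objective need only be bounded below and have a
Lipschitz gradient, as for deterministic AdaGrad-norm without constraints
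\cite{WWB}, and the Jacobian need only be Lipschitz and uniformly of full rank.
The requirement $s_{N,k}\in{\rm range}(J_k^T)$ was never used, so any step
satisfying \eqref{normal} is acceptable.

We have not considered noisy gradients or rank-deficient Jacobians. It would be
interesting to know whether a function like \eqref{V} also shortens the
analysis of the methods in \cite{BGMT,GTsto}.

\appendix
\section{Comparison of the constants}

Nothing above depends on this appendix, in which A0--A6 are all assumed. The
constants of \cite[Theorem~3.10]{GT} are
\[
\kap{ADSW,1}=\kappa_T\left(1+\frac{\beta\eta}{\sqrt\varsigma}\right),\qquad
\kap{ADSW,2}=\kappa_N\left(1+\frac{\kappa_T+\kappa_g}{\beta\eta}\right),
\]
where
\begin{gather*}
\kappa_T=\max\left[\sqrt\varsigma\,e^{\kap{gap}/(2\kap{tan})},\,
                   \frac{16\kap{tan}^2}{\sqrt\varsigma}\right],\qquad
\kappa_N=\kap{gap}+2\kap{tan}\log\frac{\kappa_T}{\sqrt\varsigma},\\
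\kap{gap}=\frac1\eta\left(\psi(x_0)+\frac{\kappa_J\kappa_g\kappa_c}{\sigma_0^2}
          +\bar\rho\kappa_c-\flow\right)+\sqrt\varsigma,\\
\kap{tan}=\tfrac12(L_L+\bar\rho L_J)+(\beta+L_c)L_\lambda,\qquad
\bar\rho=\frac{\kappa_c\theta L_\lambda+\frac12L_L\kappa_c\theta^2+\eta}{\mu}.
\end{gather*}
Here $\kappa_c$ is a bound on all $\|c_k\|$, while $L_c$, $L_\lambda$ and $L_L$
are Lipschitz constants for $c$, for $\widehat\lambda=-(JJ^T)^{-1}Jg$ and for
the gradient of the Lagrangian. The values of these Lipschitz constants are
left unspecified in \cite{GT}. Enlarging $L_L$ if necessary, let
\begin{equation}\label{LL}
L_L\ge\max\left[L_g,\frac{2\kappa_g}{\theta\kappa_c}\right].
\end{equation}
We show that then $\kappa_1\le\kap{ADSW,1}$ and $\kappa_2\le\kap{ADSW,2}$. No
ordering is claimed for smaller choices of $L_L$.

From \eqref{LL} and $\eta\le1$ we get $\rho\le\bar\rho$ and $a\le2\kap{tan}$.
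Since $|\widehat\lambda(x_0)^Tc_0|\le\kappa_J\kappa_g\kappa_c/\sigma_0^2$, it
follows from \eqref{psi} and \eqref{V0} that
\[
V_0\le\kap{gap}+a\log\frac{a}{\sqrt\varsigma}.
\]
The maximum of two positive numbers is at least their geometric mean, and
$e^t\ge\max[1,et]$ for $t\ge0$, so
\[
\kappa_T\ge4\kap{tan}\,e^{\kap{gap}/(4\kap{tan})}
\ge\max[\,4\kap{tan},\,e\,\kap{gap}].
\]
Thus $a\le\kappa_T$, which together with $\sqrt\varsigma\le\kappa_T$ gives
$V_0\le\kappa_N$. Finally, $\log t\le t/2$ gives
\[
2V_0\le2\kap{gap}+\frac{4\kap{tan}^2}{\sqrt\varsigma}
\le\left(\frac2e+\frac14\right)\kappa_T<\kappa_T.
\]
Both claims now follow from \eqref{kappas}.

\end{document}
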